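# Learning Tree Automata for Simulation Conformance: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chaki, Clarke, Sinha and Thati automated assume-guarantee reasoning for simulation by learning the assumption as a deterministic tree automaton (DTA). Their main result is that the minimal DTA of a regular tree language can be learned from membership and candidate queries in $O(mn+n^3)$ time and space, where $n$ is its number of states and $m$ bounds the size of a counterexample. We give a short proof whose only invariant is that the states found so far are pairwise distinguishable. It uses no observation table, classification tree, closedness condition or consistency check, and it lowers the space bound to $O(mn+n^2)$. We also derive the stated bounds for the original algorithm $L^T$.

## 1 Introduction

A concurrent system is often too large to model check even when each of its components is small. Assume-guarantee reasoning avoids building the whole system by letting an assumption $M_A$ stand in for one component. For the simulation preorder $\preccurlyeq$ and a specification $M_S$, the non-circular rule is

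$$\frac{M_1\parallel M_A\preccurlyeq M_S\qquad\qquad M_2\preccurlyeq M_A}{M_1\parallel M_2\preccurlyeq M_S}.$$

The difficulty lies in finding the assumption. Cobleigh et al. [3] found it, for trace containment, with Angluin's learning algorithm $L^*$ [1]. Chaki et al. [2] handled simulation by treating the assumption as a regular tree language. Their Theorems 1 and 2 state that an algorithm $L^T$ learns the minimal DTA of any such language in $O(mn+n^3)$ time and space.

In this article we prove this learning result with a simpler learner, which we call $L^E$ (for elimination). Its states are pairwise distinguishable trees. Each transition is also described by a tree, and a knockout tournament distinguishes that tree from all states but one. The learner sends the transition to the survivor without checking it. A counterexample then distinguishes some transition from its survivor as well, which yields a new state. There are $O(n^2)$ transitions, each with fewer than $n$ matches, and there are fewer than $n$ counterexamples.

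Section 3 contains the whole proof. Section 4 deduces the theorem for $L^T$ itself, and Section 5 checks that $L^E$ serves the same verification purpose. No result of [2] is assumed.

**Related Work.** Both steps of the proof have precedents. Replacing parts of a counterexample by states until membership changes is the idea of Rivest and Schapire [10]. For trees it appears bottom-up in the contradiction backtracking of Drewes and Högberg [6] (see the survey [5]) and top-down in [2]. A single match of our tournament is the weak co-transitivity step, rule (R3), of the algorithm $L^{\#}$ of Vaandrager et al. [11] for Mealy machines. That is the closest earlier work. Ordering the matches as a knockout is the folklore solution of the celebrity problem. Gaining one state per counterexample is a feature of the learner of Kearns and Vazirani [9].

Our contribution is the observation that these two steps suffice by themselves. The earlier proofs also keep their states pairwise distinguishable and also analyze counterexamples. In addition, they maintain a structure which ensures that each transition agrees with its target on certain tests:

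- Table-based proofs [2, 10], including the concise one for words in [12], use an equivalence of rows, a closedness condition and an inner loop that restores it. The cubic time bound also requires a fast way to compare rows.
- Classification trees [9], which have also been used for tree automata [7], avoid that loop. They need sifting, leaf splitting and the invariant that each state sifts to its own leaf.
- $L^{\#}$ uses an observation tree, four rules and a consistency check. Its termination proof uses a potential function with three terms.

No such agreement is needed here, because Lemma 3 below holds for an arbitrary choice of targets. We have not found this form of the argument in the literature.

## 2 Preliminaries

Fix a finite alphabet $\Sigma$.

**Definition 1 (Tree).** *Trees are the formal terms generated by $T:=\lambda\mid\Sigma\bullet T\mid T+T$. The nodes of a tree are those of its syntax tree, and its size is their number.*

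**Definition 2 (Context).** *A context $c$ is a tree in which one leaf has been replaced by a hole $\Box$. Filling the hole with a tree $t$ gives the tree $c[t]$.*

**Definition 3 (Deterministic Tree Automaton).** *A DTA $A$ consists of a finite set $Q$ of states, a state $\mathit{Init}\in Q$, functions $\delta:Q\times\Sigma\to Q$ and $\otimes:Q\times Q\to Q$, and a set $F\subseteq Q$.*

**Definition 4 (Run/Acceptance).** *The run of $A$ is the map $r$ from trees to states given by*

$$r(\lambda)=\mathit{Init},\qquad r(\alpha\bullet t)=\delta(r(t),\alpha),\qquad r(t+t')=r(t)\otimes r(t').$$

*The language of $A$ is $\mathcal L(A)=\{t\mid r(t)\in F\}$. Such languages are called regular.*

A DTA is *minimal* if no DTA with fewer states has the same language. The minimal DTA of a language is unique up to isomorphism [4], a fact we use only in calling it "the" minimal DTA.

## 3 Learning Minimal DTA

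Let $U$ be an unknown regular tree language whose minimal DTA has $n$ states. The learner knows $\Sigma$, does not know $n$, and may put two kinds of queries to a teacher:

1. *Membership.* The learner submits a tree and is told whether it lies in $U$.
2. *Candidate.* The learner submits a DTA $A$. The teacher either confirms that $\mathcal L(A)=U$ or supplies a *counterexample* $CE$, a tree in exactly one of these two languages.

We say that a context $c$ *separates* trees $t$ and $t'$ if exactly one of $c[t]$ and $c[t']$ lies in $U$.

**Separated List:** The learner's knowledge has the following form.

**Definition 5 (Separated List).** *A separated list is a list of trees $\mathcal S=(s_1,\dots,s_k)$ together with, for all $i<j$, a context $e_{ij}$ that separates $s_i$ and $s_j$.*

**Lemma 1.** *A separated list has at most $n$ members.*

*Proof.* Let $r$ be the run of the minimal DTA of $U$. If $r(t)=r(t')$, then $r(c[t])=r(c[t'])$ for every context $c$, by induction on $c$. Hence the members of the list reach different states. $\Box$

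The *tournament* for a tree $u$ is played as follows. The first champion is $s_1$. For $j=2,\dots,k$, the current champion $s_i$ plays a *match* against $s_j$. Exactly one of $e_{ij}[s_i]$ and $e_{ij}[s_j]$ lies in $U$, so $e_{ij}$ separates $u$ from exactly one of the two players. Membership queries for $e_{ij}[u]$ and $e_{ij}[s_i]$ reveal which one. That player is eliminated and the other is the champion. The last champion is the *survivor* for $u$.

**Lemma 2.** *For each member $s$ of $\mathcal S$ other than the survivor, the tournament for $u$ finds a context that separates $u$ and $s$.*

*Proof.* Take the context of the match that eliminated $s$. $\Box$

**Conjecture Construction:** The *extensions* of $\mathcal S$ are the trees in

$$\mathcal X=\{\lambda\}\cup\{\alpha\bullet s\mid\alpha\in\Sigma,\ s\in\mathcal S\}\cup\{s+s'\mid s,s'\in\mathcal S\}.$$

Every map $\rho:\mathcal X\to\mathcal S$ defines a DTA $A_\rho$ with state set $\mathcal S$:

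$$\mathit{Init}=\rho(\lambda),\qquad\delta(s,\alpha)=\rho(\alpha\bullet s),\qquad s\otimes s'=\rho(s+s'),\qquad F=\mathcal S\cap U.$$

**The Learning Algorithm:** $L^E$ starts with $\mathcal S=(\lambda)$ and repeats these steps.

1. For each $u\in\mathcal X$, let $\rho(u)$ be the survivor for $u$. Submit $A_\rho$. If the teacher confirms it, output it and stop.
2. From the counterexample, obtain $u\in\mathcal X$ and a context $c$ that separates $u$ and $\rho(u)$, by Lemma 3 below.
3. Append $u$ to $\mathcal S$. Record $c$ as its separating context for $\rho(u)$, and the contexts of Lemma 2 for the other members.

**Extracting a Context From $CE$:** Step 2 needs no hypothesis on $\rho$.

**Lemma 3.** *Let $\rho:\mathcal X\to\mathcal S$ be any map, and let $CE$ be a counterexample to $A_\rho$. One pass over $CE$ finds an extension $u$ and a context $c$ that separates $u$ and $\rho(u)$.*

*Proof.* Let $r$ be the run of $A_\rho$, whose values are themselves trees. Visit the original nodes of $CE$, children before parents. At each node, replace the current subtree by the state that the run on $CE$ assigns to that node.

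When a node is visited, its children have already been replaced by their states. So its current subtree is an extension $u$, and its state is $\rho(u)$ by the definition of $A_\rho$. Each step therefore changes the whole tree from some $c[u]$ to $c[\rho(u)]$. The pass starts at $CE$ and ends at $r(CE)$, and

$$r(CE)\in U\iff CE\in\mathcal L(A_\rho)\iff CE\notin U.$$

Hence some step changes membership in $U$. Querying each tree in the sequence finds it. $\Box$

*Example 1.* As in [2], let $\Sigma=\{\alpha,\beta\}$ and let $U$ consist of the trees with at most one letter on each branch. The first conjecture has the single state $s_1=\lambda$ and accepts everything. Suppose $CE=\alpha\bullet\beta\bullet\lambda$. Membership changes when $\beta\bullet\lambda$ is replaced by $\lambda$, so $s_2=\beta\bullet\lambda$ and $e_{12}=\alpha\bullet\Box$.

The second conjecture again accepts everything. It sends $\alpha\bullet s_2\notin U$ to the survivor $s_2\in U$, a choice that the table of $L^T$ would forbid. The same counterexample now gives $s_3=\alpha\bullet s_2$ and $e_{23}=\Box$, while the tournament supplies $e_{13}=\alpha\bullet\Box$. The third conjecture is correct.

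**Correctness and Complexity:**

**Theorem 1.** *For every regular $U$ and every teacher, $L^E$ stops after at most $n$ candidate queries and returns the minimal DTA of $U$.*

*Proof.* By Lemmas 2 and 3, each counterexample lengthens the list and keeps it separated. By Lemma 1 this happens at most $n-1$ times. So some conjecture is confirmed. It accepts $U$ and has at most $n$ states, so it is minimal. $\Box$

We use the cost model of [2]: $|\Sigma|$ is constant, a query has unit cost, and trees are stored with pointers so that subtrees can be shared. An extension is then a single node pointing to members of $\mathcal S$. We store it, with its current champion, in an array indexed by its root symbol and the list positions of its children. A context keeps a pointer to its hole. Thus a match, or a step of the pass in Lemma 3, takes constant time.

**Theorem 2.** *If all counterexamples have size at most $m$, then $L^E$ runs in $O(mn+n^3)$ time and $O(mn+n^2)$ space.*

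*Proof.* There are $O(n^2)$ extensions in all. Appending to the list changes no match already played, so step 1 resumes each existing tournament from its stored champion. Over the whole execution it plays fewer than $n$ matches per extension, in $O(n^3)$ total time. This bound also covers writing out the at most $n$ conjectures.

Each of the fewer than $n$ counterexamples costs $O(m)$ time in step 2. It costs $O(n)$ time in step 3, where one tournament is replayed to collect its contexts.

Each counterexample leaves one new context, made of at most $m$ nodes of $CE$ and pointers into $\mathcal S$. The $e_{ij}$ are pointers to these contexts. They, the extensions and the champions occupy $O(n^2)$ further space. $\Box$

## 4 The Original Algorithm

Theorems 1 and 2 establish the learning result. Since [2] states it for the particular algorithm $L^T$, we derive that statement too.

$L^T$ keeps a set of trees $\mathcal S$, initially $\{\lambda\}$, and a set of contexts $\mathcal E$, initially $\{\Box\}$. The *row* of an extension $u$ records, for each $c\in\mathcal E$, whether $c[u]\in U$. A round begins by *closing* the table: while some extension has a row that no member of $\mathcal S$ has, one such extension is added to $\mathcal S$. (Thus $\mathcal S\subseteq\mathcal X$ throughout.) Then $L^T$ submits $A_\rho$, where $\rho(u)$ is the member of $\mathcal S$ with the same row as $u$.

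Given a counterexample, $L^T$ adds one context to $\mathcal E$. It finds this context by searching the sequence of Lemma 3 from the top down. The search holds a pair $(c,t)$, initially $(\Box,CE)$, such that $c$ separates $t$ and $r(t)$. According as $t=\alpha\bullet t_1$ or $t=t_1+t_2$, it examines the chain

$$c[t],\quad c[\alpha\bullet r(t_1)],\quad c[r(t)]$$

or the chain

$$c[t],\quad c[r(t_1)+t_2],\quad c[r(t_1)+r(t_2)],\quad c[r(t)],$$

and selects the last link across which membership changes. If this is the final link, it returns $c$. Otherwise the link goes from some $c'[t_i]$ to $c'[r(t_i)]$, and the search continues with $(c',t_i)$.

**Theorem 3.** *$L^T$ returns the minimal DTA of $U$ and can be implemented in $O(mn+n^3)$ time and space.*

*Proof.* The members of $\mathcal S$ always have distinct rows. Hence $\rho$ is well defined, $\rho(\lambda)=\lambda$, and $|\mathcal S|\le n$ by Lemma 1.

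The search cannot reach a leaf, since no context separates $\lambda$ and $r(\lambda)=\lambda$. So it returns at a final link, which goes from $c[u]$ to $c[\rho(u)]$ for an extension $u$. The old contexts separate $u$ from every member of $\mathcal S$ except $\rho(u)$, and $c$ separates it from $\rho(u)$. The next closing therefore enlarges $\mathcal S$. As in Theorem 1, there are at most $n$ rounds and the output is minimal.

Each search, including the computation of the run on $CE$, takes $O(m)$ time and space. The table has $O(n^2)$ rows and at most $n$ columns. Store the rows in a binary trie, with each extension pointing to the node where its row ends. A new table entry then costs constant time and space, and two rows are equal exactly when they end at the same node.

To close the table, label the nodes of the members of $\mathcal S$ with those members. Then scan $\mathcal X$ once, including the extensions created during the scan. Whenever the node of $u$ is unlabeled, add $u$ to $\mathcal S$ and label the node with $u$. The labels give $\rho$. Apart from new table entries, this takes $O(n^2)$ time per round, so the total is $O(mn+n^3)$. $\Box$

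## 5 Automating Assume-Guarantee for Simulation

The proofs above do not depend on this section. We recall the construction of [2] to check that it works with $L^E$.

Consider finite labeled transition systems over the common alphabet $\Sigma$, so that $\parallel$ is the synchronous product. A relation $R$ is a *simulation* if $p\,R\,q$ and $p\xrightarrow{\alpha}p'$ imply $q\xrightarrow{\alpha}q'$ for some $q'$ with $p'\,R\,q'$. We write $M\preccurlyeq N$ if some simulation relates each initial state of $M$ to an initial state of $N$.

For a system $M$ with state set $Q$, put

$$r_M(\lambda)=Q,\qquad r_M(\alpha\bullet t)=\{p\mid\exists p'\in r_M(t):p\xrightarrow{\alpha}p'\},\qquad r_M(t+t')=r_M(t)\cap r_M(t').$$

Let $\mathcal T(M)$ be the set of trees $t$ for which $r_M(t)$ contains an initial state. This language is regular, because $r_M$ is the run of a DTA on the subsets of $Q$. By induction, $r_{M\parallel N}(t)=r_M(t)\times r_N(t)$, so $\mathcal T(M\parallel N)=\mathcal T(M)\cap\mathcal T(N)$.

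Moreover, $M\preccurlyeq N$ if and only if $\mathcal T(M)\subseteq\mathcal T(N)$, by the standard argument of Hennessy and Milner [8]. Write $p\sqsubseteq q$ if $p\in r_M(t)$ implies $q\in r_N(t)$ for all $t$. By induction on $t$, every simulation is contained in $\sqsubseteq$, which gives one direction.

For the other, suppose $p\not\sqsubseteq q$ for all $q$ in a set $K$ of states of $N$. Summing one witness for each $q$ (or taking $\lambda$ if $K$ is empty) gives a tree $t$ with $p\in r_M(t)$ and $r_N(t)\cap K=\emptyset$. Taking for $K$ the $\alpha$-successors of a state, and considering $\alpha\bullet t$, shows that $\sqsubseteq$ is a simulation. Taking for $K$ the initial states of $N$ shows that, under language inclusion, $\sqsubseteq$ relates the initial states as required.

Consequently $M_1\parallel M_2\preccurlyeq M_S$ if and only if $\mathcal T(M_2)\subseteq U$, where

$$U=\overline{\mathcal T(M_1)}\cup\mathcal T(M_S)$$

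is the weakest assumption. It is regular by the product construction. Run $L^E$ on $U$, answering membership queries with $r_{M_1}$ and $r_{M_S}$. Treat a candidate $D$ as follows, using inclusion tests on tree automata.

1. If some tree lies in $\mathcal L(D)\setminus U$, return it as a counterexample.
2. Otherwise, if $\mathcal T(M_2)\subseteq\mathcal L(D)$, report that the specification holds.
3. Otherwise choose $t\in\mathcal T(M_2)\setminus\mathcal L(D)$. If $t\in U$, return it as a counterexample. If not, report that the specification fails.

Both verdicts are correct by the equivalence above, and $M_1\parallel M_2$ is never built. Every returned tree is a true counterexample, so by Theorem 1 a verdict is reached within $n$ candidates.

## 6 Conclusion

The learning theorem of [2] follows from three facts. At most $n$ trees are pairwise separated. A tournament separates any tree from all states but one. A counterexample separates some extension from the remaining state.

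This simplifies the proof, but we make no claim about speed in practice. $L^E$ gains exactly one state per counterexample, whereas closing a table may gain several, so $L^T$ can need fewer candidate queries on a given instance.
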